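# Minimizing Latency for Large Fleets: An Approximation Threshold at Dimension Three

Claude

*Autonomous unpublished manuscript*

## Abstract

Ride and delivery services route large fleets through low-dimensional spaces. We study the minimum latency problem with any number of vehicles and depots, point-to-point requests and release times, for which only constant-factor approximations were known. We show that the complexity of computing nearly optimal routes changes at Assouad dimension three. On metrics of fixed dimension $\alpha<3$, which include all metrics within a constant factor of distances in the plane, we give a randomized polynomial-time approximation scheme. For every $\alpha>3$, no such scheme exists unless the randomized Exponential Time Hypothesis fails. In that range our algorithm takes time $2^{(\log N)^{(\alpha-1)/2+o(1)}}$ on $N$ requests and vehicles, up to a polynomial factor. Under the same hypothesis, the exponent $(\alpha-1)/2$ is optimal. Whether polynomial time suffices at $\alpha=3$ remains open.

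## 1 Introduction

A dispatcher has a fleet of vehicles and a batch of requests. Each request has a source, a destination and a release time, and a vehicle carries one request at a time. The goal is to minimize the total latency, that is, the sum of the completion times. Das, Gollapudi, Kim, Panigrahi and Swamy [9] introduced this model of ride and delivery services. They obtained constant approximation ratios in general metrics, with ratio $41.184$ for the most general version.

The instances that motivate the model come from cities, where one may hope for ratio $1+\epsilon$. For the traveling salesman problem, any bound on the dimension gives a polynomial-time approximation scheme, or PTAS [1, 4]. Those algorithms patch a tour so that it crosses the boundary of each region only a few times. A fleet cannot be patched in this way, since thousands of vehicles may have to cross the same boundary in the same direction. Does low dimension still allow nearly optimal routing in polynomial time? We show that it does below dimension three and, under a standard hypothesis, does not above dimension three.

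### 1.1 Our Contributions

Call a finite metric a *$(\Gamma,\alpha)$-metric* if, for all $R\ge\rho>0$, a ball of radius $R$ contains at most $\Gamma(R/\rho)^\alpha$ points with pairwise distances at least $\rho$. This is the quantitative form of Assouad dimension at most $\alpha$. Symmetric driving times that are within a constant factor of straight-line distances have $\alpha=2$. Let $N$ be the number of requests plus the number of vehicles, and let $\mathcal I$ be the input size.

**Theorem 1** (Sections 3 and 4). *Fix $\Gamma$, $\alpha\ge2$ and $\epsilon>0$. For weighted multi-depot minimum latency with point-to-point requests and release times in $(\Gamma,\alpha)$-metrics, a randomized algorithm computes a schedule of expected cost at most $(1+\epsilon)\mathit{OPT}$ in time*
$$\operatorname{poly}(\mathcal I)\cdot 2^{(\log N)^{(\alpha-1)/2}(\log\log N)^{O(1)}}.$$
*For $\alpha<3$ this time is polynomial.*

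**Theorem 2** (Section 5). *Let $\alpha>3$ and $1<\chi<(\alpha-1)/2$. There are $\Gamma$ and $\epsilon>0$ such that no algorithm achieves ratio $1+\epsilon$ on $(\Gamma,\alpha)$-metrics in time $\operatorname{poly}(\mathcal I)\,2^{O((\log N)^\chi)}$, unless the Exponential Time Hypothesis (ETH) fails. This holds with unit weights and two depots. For randomized algorithms it holds under randomized ETH.*

| Dimension | Time for ratio $1+\epsilon$, up to $\operatorname{poly}(\mathcal I)$ | Status |
|---|---|---|
| $\alpha<3$ | polynomial | PTAS |
| $\alpha=3$ | $N^{(\log\log N)^{O(1)}}$ | PTAS open |
| $\alpha>3$ | $2^{(\log N)^{(\alpha-1)/2+o(1)}}$ | optimal exponent under randomized ETH |

The degree of the polynomial grows rapidly with $1/\epsilon$, so the algorithm is not meant for practice. The hard metrics are not Euclidean, and a PTAS in $\mathbb R^d$ for $d\ge3$ is not ruled out.

*Why three?* There are $L=O(\log N)$ relevant distance scales. A standard dynamic program describes the traffic across each boundary at relative resolution $1/L$. We show that the fine structure of the traffic can be predicted from coarser scales, with average error about $1/\sqrt L$. Resolution about $1/\sqrt L$ then suffices, and a boundary has about $L^{(\alpha-1)/2}$ patches of this size. That is fewer than $\log N$ when $\alpha<3$. The lower bound uses the same square root: traffic fluctuations of size $1/\sqrt L$ can carry a hard instance at each of $L$ scales at once.

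### 1.2 Related Work

Blum et al. [5] gave the first constant ratio for one vehicle with point requests, and Post and Swamy [16] obtained ratio $8.497$ for multiple depots. Arora and Karakostas [3] gave a quasi-polynomial scheme for Euclidean instances. Sitters [17] gave a PTAS in the plane and on trees, which allows release times and a constant number of vehicles at one depot. Skachkov and Dorn [18] recently gave an efficient PTAS for one vehicle in $\mathbb R^d$. These schemes concern point requests. For capacitated vehicle routing, where the number of tours is unbounded, quasi-polynomial schemes appear in [8, 13].

Our reduction to one time scale adapts the phases of [17]. The random cells follow Arora [1] and Talwar [19]. Restricting the random radii and charging to dense regions are ideas of Bartal, Gottlieb and Krauthgamer [4]. The net paths are those of standard net-tree spanners [11], and the prediction step uses the usual analysis of multiplicative weights [2]. The hard metrics combine the geometry of Laakso spaces [14] with Beneš routing.

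## 2 Problem Formulation

We are given a finite metric $c$, the depots of $k$ unit-speed vehicles, and $n$ requests, so $N=n+k$. Request $j$ has a source $s_j$, a destination $d_j$, a release time $T_j$ and a weight $w_j\ge0$. A vehicle serves it by leaving $s_j$ no earlier than $T_j$ and going directly to $d_j$. The arrival time is $C_j$, and we minimize $\sum_jw_jC_j$. As in [9], latency is measured from time zero. Delaying a route or skipping a request preserves feasibility.

**Notations.** A request is a *point request* if $s_j=d_j$, and a *ride* otherwise. A *walk* alternates between empty *moves* and requests. We write $w(U)$ for the weight of a set of requests and $W$ for the total weight. A $\rho$-net is a maximal set of points with pairwise distances at least $\rho$. The ball of radius $t$ about $y$ is $\mathrm B(y,t)$.

To *carve* a set at scale $\rho$, fix an ordered set of centers with pairwise distances at least $\rho$, such that every point is within $2\rho$ of a center. Give each center a uniform radius in $[2\rho,4\rho]$, and assign each point to the first center whose ball contains it. The parts have diameter at most $8\rho$. Only $O(1)$ centers are near any point, so a set of diameter $t$ is split with probability $O(t/\rho)$.

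## 3 Aggregation Framework

We reduce latency to a problem that constrains only the total length of each of a few groups of walks.

An instance of *class routing* has a metric of diameter $O(1)$ and $O(1)$ classes. Class $a$ has endpoints $u_a,v_a$, a number of walks $1\le k_a\le k$, a budget $b_a=\Theta(1)$ with $b_a\ge c(u_a,v_a)$, and a cap on its number of requests. Assigning request $j$ to class $a$ gains $g_{ja}\in[0,6w_j]$. A solution assigns each request to at most one class and respects the caps. It serves the requests of class $a$ by $k_a$ walks from $u_a$ to $v_a$ of total length at most $k_ab_a$. There are no release times.

**Theorem 3.** *For fixed $\sigma>0$, within the time bound of Theorem 1, we can find a solution for the budgets $(1+\sigma)b_a$ whose expected gain is at least the optimal gain minus $\sigma W$.*

We prove this in Section 4. For a horizon $H$, let $f_H(C)=C$ if $C\le H$, and $f_H(C)=6H$ otherwise.

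**Lemma 4.** *Fix $\xi>0$. Given $H$, within the same time bound we can serve a subset of the requests by time $2H$, leaving a set $U$ unserved, such that for every schedule $C^*$,*
$$\mathbb E\Big[\sum_{j\notin U}w_jC_j+6Hw(U)\Big]\le\sum_jw_jf_H(C_j^*)+\xi HW.$$

*Proof.* Scale so that $H=1$, and regard serving $j$ as gaining $w_j(6-C_j)$. Let $1/\sigma$ be a large integer constant. Discard rides longer than $1$. Carve at scale $1/\sigma$, placing requests by their sources and vehicles by their depots. A request with $C^*_j\le1$ is separated from its vehicle with probability $O(\sigma)$. Hence we may treat each part separately and assume diameter $O(1)$.

*Patterns.* Consider the requests that one vehicle completes by time $1$ in $C^*$. Divide time into half-open slots of length $\sigma^2$. A request that starts and ends in different slots forms a *single leg*. The requests contained in one slot form a *batch leg*. There are at most $3/\sigma^2$ legs.

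Round the first source and last destination of leg $i$ to points $u_i,v_i$ of a $\sigma^3$-net. Round its start time down to $t_i^-$ and its end time up to $t_i^+$, both multiples of $\sigma^3$. Let $v_0$ be the rounded depot and $t_0^+=0$. Then
$$b_i:=t_i^+-t_i^-+2\sigma^3\ge c(u_i,v_i),\qquad e_i:=t_i^--t_{i-1}^++4\sigma^3\ge c(v_{i-1},u_i),$$
and batch legs have $b_i\le2\sigma^2$. A *pattern* is any such description that satisfies these inequalities. There are $O(1)$ patterns. We try all ways to specify how many vehicles follow each pattern, consistently with the rounded depots, and keep the best result.

Create one class for each leg of each used pattern, with budget $b_i$ and one walk per vehicle. Request $j$ is eligible for this class if
$$c(u_i,s_j)+c(s_j,d_j)+c(d_j,v_i)\le b_i\quad\text{and}\quad T_j\le t_i^-+\sigma^2.$$
Its gain is $w_j(6-t_i^+)$ if it is eligible, and zero otherwise. A single-leg class has cap $k_a$, and a batch class has cap $n$. For the correct guess, $C^*$ gives a solution that loses $O(\sigma)W$ in gain. Apply Theorem 3 and skip ineligible requests.

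*Shortening the walks.* In a single-leg class, give each request its own walk, of length at most $b_a$. In a batch class, traverse each walk. Whenever the current piece has length at least $\sigma$ at a destination, close it into a loop at $u_a$ and begin a new piece from $u_a$.

All stops are within $b_a$ of $u_a$. Thus a cut adds at most $2b_a$, a piece has length at most $\sigma+3b_a$, and a loop contains at least $\sigma-b_a$ of the original length. There are therefore at most $3\sigma k_a$ loops, and we prepend them to distinct final pieces. Each resulting walk has length at most $3\sigma$.

By adding idle time, we can now ensure in every class that the durations have mean exactly $(1+7\sigma)b_a$ and differ by at most $3\sigma$.

*Assigning the walks.* The vehicles of a pattern gather at $v_0$ at time $4\sigma$. They spend time $e_i$ getting from $v_{i-1}$ to $u_i$. For each leg, give longer walks to vehicles that arrive earlier. For any two vehicles, the difference in arrival times and the difference in durations then have opposite signs. So their clocks always differ by at most $3\sigma$.

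The mean start time of leg $i$ lies in $[t_i^-+4\sigma,\ t_i^-+O(\sigma)]$. Every vehicle therefore respects the release times and finishes the leg by $t_i^++O(\sigma)\le2$. The total loss is $O(\sigma)W$. ∎

*Proof of Theorem 1.* Serve at once all requests that can be completed at time zero. For the rest, an optimal schedule has $C^*_j\ge t_{\min}$, the least positive distance or release time. Let $h=\lceil12/\epsilon\rceil$, choose $h'$ uniformly from $\{h+1,\dots,2h\}$, and put $t_i=2^{ih-h'}t_{\min}$.

Phase $i\ge1$ lasts $4t_i$. In it we apply Lemma 4 to the set $U_{i-1}$ of unserved requests, with $H=t_i$ and $\xi=2^{-h}$, and then return all vehicles to their depots. Let $P_i$ be the weighted latency accrued during the phase. Conditioned on $U_{i-1}$,
$$\mathbb E[P_i+2t_iw(U_i)]\le2t_{i-1}w(U_{i-1})+\sum_jw_j\Big(\min(C_j^*,t_i)-\min(C_j^*,t_{i-1})+5t_i\mathbf 1[C_j^*>t_i]\Big).$$
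After polynomially many phases, one vehicle can serve everything within time $t_i$. We finish in this way, at cost at most $t_iw(U_i)$. The inequalities telescope, and $\mathbb E\sum_{t_i<C}t_i\le2C/h$. The expected cost is at most $2t_0W+(1+10/h)\mathit{OPT}\le(1+\epsilon)\mathit{OPT}$. ∎

## 4 Class Routing: Proof of Theorem 3

Fix a sufficiently small constant $\theta$. The constants in $O(\theta)$ do not depend on $\theta$, while other hidden constants may. By padding, we assume that $N$ is large.

Move all points to an $N^{-2}$-net, which changes total lengths by $o(1)$. Rescale so that distinct points are at least $1/\theta$ apart and the diameter is at most $2^L$, where $L=\Theta(\log N)$ and $b_a=\Theta(2^L)$.

A *net hierarchy* on a set $Y_0$ is a sequence in which $Y_l$ is a $2^l$-net of $Y_{l-1}$. We put $Y_l=Y_0$ for $l<0$. Each point $p$ has ancestors $p_l\in Y_l$, with $p_0=p$ and $c(p_{l-1},p_l)\le2^l$. The *net path* from $p$ to $q\ne p$ is
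$$p_0,\dots,p_i,q_i,\dots,q_0,\qquad i=\lfloor\log_2(\theta c(p,q))\rfloor.$$
Its length is at most $(1+O(\theta))c(p,q)$.

Take a hierarchy $(Y_l^*)$ on all points, and replace each ride by the middle arc $(p_i,q_i)$ of its net path. Solutions transfer in both directions with a factor $1+O(\theta)$ in length. Any ball of radius $O(t)$ now contains $O(1)$ distinct *ride arcs* with length in $[t,2t]$.

Most of what follows is done separately for each class. We omit its index from $u$ and $v$, and write $B=(1+O(\theta))k_ab_a$ for its total budget after these changes. Note that $k_a2^L=O(B)$.

### 4.1 A Prior for the Traffic

**Lemma 5.** *We can compute a closed walk $\mathcal T$ of length $O(B)$ through $u$ and $v$ such that every set of requests that the class can serve within budget has weight $O(\theta)W$ outside $\mathcal T$.*

*Proof.* As in [9], let the distance between requests $j$ and $j'$ be $c(s_j,s_{j'})+c(s_j,d_j)+c(s_{j'},d_{j'})$. A set that the class can serve lies on a path from $u$ of length $O(B)$ in this metric. Run a constant-factor orienteering algorithm [6] with that length bound, remove the requests found, and repeat until their weight is less than $\theta W$. There are $O(1/\theta)$ rounds. Concatenate the walks obtained. ∎

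From now on the class serves only requests of $\mathcal T$. Let $(Y_l)$ be a hierarchy on the stops of $\mathcal T$. A *net arc of level $l$* joins two points of $Y_l$ at distance at most $2^{l+3}/\theta$. Let $\mathcal A$ consist of these arcs and the ride arcs of $\mathcal T$, with parallel arcs kept distinct. A ball of radius $O(t)$ contains $O(1)$ arcs of $\mathcal A$ with length in $[t,2t]$. For a vector on arcs, write $\|x\|=\sum_ec(e)|x_e|$.

**Lemma 6.** *We can compute $\omega>0$ on $\mathcal A$, with $\|\omega\|=O(B)$, such that the following holds. Every set of requests of $\mathcal T$ that can be served within budget can be served by $k_a$ walks in $\mathcal A$ whose arc multiplicities satisfy $\|x\|\le(1+O(\theta))B$ and $x_e=O(L^2)\,\omega_e$.*

*Proof.* Fix $y\in Y_l$ and put $s=2^{l+2}$. Call a request *local* if its source is within $3s$ of $y$ and its length is at most $s$. Let $t(y,l)$ be $s$ plus the following three terms:

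- the length of $\mathcal T$ after shortcutting it to its local requests;
- $s$ times the number of its rides longer than $s$ with an end within $2s$ of $y$;
- $sk_a$, if $u$ or $v$ is within $2s$ of $y$.

For each $l$ we have $\sum_yt(y,l)=O(B)$. Indeed, $s|Y_l|=O(B)$, and each ride or endpoint is counted $O(1)$ times. A shortcut has length at most $8s$. Charge it to an equally long initial part of the stretch of $\mathcal T$ that it replaces, so that each part is charged by $O(1)$ points $y$.

Give a level-$l$ arc with tail $y$ the weight $\omega_e=t(y,l)/(sL)$. Give a ride arc its multiplicity in $\mathcal T$.

Let $\gamma=\theta/L$. The metric $\tilde c=c^{1-\gamma}$ lies between $2^{-\theta}c$ and $c$. Choose walks for the given requests of minimum $\tilde c$-length, and replace their moves by net paths. A move that uses a level-$l$ arc with tail $y$ is longer than $8s$ and has an end within $s$ of $y$. It suffices to show that there are $O(t(y,l)/(\gamma s))$ such moves.

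Delete the nonlocal requests, cutting the walks into runs. Only the first and last move of a run can be longer than $8s$. There are $O(t(y,l)/s)$ runs with an end within $2s$ of $y$. Suppose that $M$ other runs have a stop within $s$ of $y$. For $a,b\ge s$, concavity gives
$$a^{1-\gamma}+b^{1-\gamma}-(a+b)^{1-\gamma}\ge\gamma s^{1-\gamma}\ge\gamma s/2.$$
So replacing $M-1$ of these runs by direct moves saves at least $(M-1)\gamma s/2$. Their requests can be served by a loop of length $O(t(y,l))$ inserted in the remaining run. Minimality gives $M=O(t(y,l)/(\gamma s))$. ∎

Fix this vector $x$ for the requests of $\mathcal T$ that an optimal solution assigns to the class. The algorithm knows $\omega$ but not $x$.

### 4.2 Random Cells

Let $m=\Theta(L^3)$ and $r=\Theta(\sqrt L\log^4L)$ be powers of two, and put
$$D=2\log_2m,\qquad K=\sqrt L,\qquad\kappa=K^{1/(3\alpha)}.$$
The notation $\tilde O$ hides powers of $\log L$. For $y\in Y_i^*$ and $i-D\le l\le i$, let
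$$\Lambda(y,i,l)=2^l\,|Y_l\cap\mathrm B(y,2^{i+3})|.$$
By Markov's inequality, at least half of the radii $\varrho\in[2^{i+1},2^{i+2}]$ satisfy, for all classes and all these $l$,
$$|\{p\in Y_l:|c(y,p)-\varrho|\le3\cdot2^l\}|\le O(D)\,\Lambda(y,i,l)/2^i=\tilde O(2^{(\alpha-1)(i-l)}).\tag{1}$$
For $i=1,\dots,L$, carve the whole space with centers $Y^*_i$, choosing independently and uniformly among these radii. Call the result $\Pi_i$. All classes use the same partitions.

The *cells* of level $i$ are the parts of the common refinement of $\Pi_i,\dots,\Pi_L$. They form a tree whose root has level $L+1$ and whose leaves are single points. Each cell has $O(1)$ children. The edge above a level-$i$ cell gets length $2^{i+4}$. We use three facts.

- **(F1)** A set of diameter $t$ is split by $\Pi_i$ with probability $O(t/2^i)$, independently for different $i$.
- **(F2)** Given $\Pi_i,\dots,\Pi_L$, two points at distance $t$ in one level-$i$ cell have expected tree distance $O(t\log(2+2^i/t))=O(Lt)$. This follows by summing (F1) over lower levels.
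- **(F3)** A ball of radius $O(2^i)$ meets $O(1)$ cells of level $i+1$ in expectation. Indeed, it meets $1+O(2^{i-i'})$ parts of $\Pi_{i'}$ in expectation for $i'>i$, and these counts are independent.

A pair of points is *$i$-cut* if $\Pi_i$ is the highest partition that separates it. Its *home* is the level-$(i+1)$ cell containing it.

Choose a representative point in each cell. For a cell $A$ of level $i+1$, join every two of its descendants of level $\max(i+1-D,1)$ by a *bridge of $A$*. Its length is the distance between their representatives. The tree and the bridges form the *cell network*.

The *lift* of an $i$-cut arc climbs the tree, crosses a bridge of its home, and descends. This adds $O(2^i/m^2)$ to its length. By (F1), the expected relative increase is $o(1)$.

### 4.3 Predicting the Flow

In a signed flow we identify $(q,p)$ with $-(p,q)$, and we extend lifting linearly.

**Lemma 7.** *For each cell $A$ we can list $2^{O(L/D)+\tilde O(r^{\alpha-1})}$ real flows on its bridges with the following property. There is a real flow $\phi$ of value $k_a$ from $u$ to $v$ in the cell network that uses a listed flow at every cell and satisfies $\mathbb E\|\phi-\operatorname{lift}(x)\|=o(B)$.*

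*Proof.* For a signed flow $z$ between points, its *tree cost* is the length of the unique flow on the tree with the same divergence. Let $\langle z\rangle$ be its tree cost plus $\|\operatorname{lift}(z)\|$. This is a seminorm. We construct $\tilde x$ with $\mathbb E\langle x-\tilde x\rangle=o(B)$, whose arcs with a given home have a short description. Lifting $\tilde x$ and correcting its divergence along the tree then gives $\phi$.

Fix $i$ and put $\delta=2^i$. Call an arc *short* if its length is at most $\delta/m$, *long* if it exceeds $\delta/r$, and *medium* otherwise. Write $x=x^{\rm s}+x^{\rm m}+x^{\rm l}$ accordingly. Let $R_i$ restrict a flow to the $i$-cut pairs.

*Step 1: smoothing.* Carve the stops of $\mathcal T$ with centers $Y_{i-D}$, using one common random radius that is independent of the cells. Let $\pi p$ be the center assigned to $p$. For a short arc $e=(p,q)$ put $S_ie=\mathbb E_\pi(\pi p,\pi q)$, and put $S_ie=0$ for other arcs. The linear map $S_i$ is deterministic and computable, and $\mathbb E_\pi c(\pi p,\pi q)=O(c(e))$. We claim that
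$$\mathbb E\langle R_i(x^{\rm s}-S_ix)\rangle=O(LB/m).\tag{2}$$

By (F1), the lifted length is $O(B/m)$ in expectation. For the tree cost, fix $\pi$ and let $w_e$ be the cycle $p,q,\pi q,\pi p,p$. The sum $\sum_ex^{\rm s}_ew_e$ differs from $x^{\rm s}-\pi x^{\rm s}$ by the connectors $(p,\pi p)$, weighted by the divergence of $x^{\rm s}$. This divergence has $\ell_1$-norm $O(Bm/\delta)$, since it comes from the endpoints and from arcs that are not short. Connectors have length $O(\delta/m^2)$, so their expected tree cost is $O(LB/m)$.

Put $t_e=c(p,q)+c(\pi p,\pi q)$. The cycle $w_e$ has diameter $O(\delta/m)$, and $R_iw_e=0$ unless $\Pi_i$ splits it. If $\Pi_i$ does split it, there are three cases.

1. Each of $\{p,q\}$ and $\{\pi p,\pi q\}$ lies in one level-$i$ cell. This case has probability $O(1/m)$. Either $R_iw_e=0$, or it consists of both connectors and has the same tree cost as the other two arcs together. The expected cost is $O(Lt_e)$.
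2. Case 1 fails and no higher partition splits the cycle. This has probability $O(t_e/\delta)$. The flow $R_iw_e$ has the same tree cost as $w_e-R_iw_e$, whose arcs lie inside level-$i$ cells. The expected cost is $O(L\delta/m)$.
3. Case 1 fails and a higher partition splits the cycle. By independence this has probability $O(t_e/(\delta m))$. The cost is $O(\delta)$.

Each case contributes $O(Lt_e/m)$. Summing over $e$ and averaging over $\pi$ proves (2).

*Step 2: prediction.* Process each residue class of levels modulo $D$ from the top down. At its first level put $\hat x_i=\omega$. At level $i$, let $E_i=\|S_i(x-\hat x_i)\|$, and let $\operatorname{sgn}_i(p,q)$ be the sign of this error flow on $(p,q)$. For a short arc $e=(p,q)$ define
$$g_i(e)=\mathbb E_\pi[\operatorname{sgn}_i(\pi p,\pi q)\,c(\pi p,\pi q)]/c(e),$$
and let $g_i(e)=0$ for other arcs. Then $|g_i(e)|=O(1)$ and $E_i=\sum_ec(e)g_i(e)(x_e-\hat x_{i,e})$. With $\eta=1/\lceil\sqrt L\rceil$, set
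$$\hat x_{i-D,e}=\hat x_{i,e}(1+\eta g_i(e)).$$

The potential $\sum_ec(e)\big(x_e\ln(x_e/\hat x_e)-x_e+\hat x_e\big)$ is nonnegative. By Lemma 6 it starts at $O(B\log L)$. Since $\ln(1+t)\ge t-t^2$ for $|t|\le1/2$, an update changes it by at most $-\eta E_i+O(\eta^2B)$. Summing over all residue classes gives
$$\sum_iE_i=O(B\sqrt L\log^2L).\tag{3}$$

Let $A$ be a cell of level $i+1$. The part of $R_iS_i\hat x_i$ with home $A$ depends only on arcs within $O(\delta)$ of $A$. At any level $i'\ge i+D$, the ends of these arcs can be mapped to only $O(1)$ centers. Hence this part is determined by $O(L/D)$ signs.

*Step 3: describing the remainder.* Group the $i$-cut pairs of stops at distance at most $\delta/r$ by the level-$i$ cells of both ends and by the ancestor of the tail in $Y_{i-\log_2r}$. Here each pair has a fixed orientation. Let $G_i$ replace each pair by a representative of its group, chosen without looking at lower partitions. For any deterministic flow $z$ on pairs of stops at distance at most $\delta/r$, (F1) and (F2) give
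$$\mathbb E\langle R_iz-G_iR_iz\rangle=O\big(\|z\|\log r/r\big).\tag{4}$$
Define
$$\tilde x=\sum_i\Big(R_iS_i\hat x_i+R_ix^{\rm l}+G_iR_i\big(x^{\rm m}+S_i(x-\hat x_i)\big)\Big).$$
An arc is medium at $O(D)$ levels. Thus (2), (3) and (4) give
$$\mathbb E\langle x-\tilde x\rangle=O(L^2/m+\sqrt L\log^3L/r)\,B=o(B).$$

If an $i$-cut arc has length at most $2^l$, the level-$l$ ancestor of its tail is counted in (1) for one of the $O(1)$ centers near its home. So the last two terms of $\tilde x$ have $\tilde O(r^{\alpha-1})$ possible nonzero coefficients per cell.

Round these coefficients to floating-point numbers of $O(\log L)$ bits, with relative error $L^{-2}$ or absolute error $2^{-C L}$ for a large constant $C$. At level $i$ their absolute values have expected sum $O((B+E_i)/\delta)$, and a unit error adds $O(\delta)$ to the seminorm. Rounding therefore costs $o(B)$. The list for $A$ contains all choices of these numbers and of the signs from Step 2. ∎

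### 4.4 Certifying Connectivity

A flow may contain cycles that no vehicle reaches. We next show that few edges per cell suffice to certify connectivity. Call a triple $(y,i,l)$ *dense* if $\Lambda(y,i,l)\ge\sqrt K\,2^i$.

**Lemma 8.** *The sum of $\Lambda(y,i,l)$ over dense triples is $O(D^2B)$.*

*Proof.* Fix $i-l$ and the residue of $i$ modulo $D+5$. We show that the corresponding sum $\Sigma$ is $O(B)$. Embed the metric isometrically in $\ell_\infty$, so that $\mathcal T$ becomes a closed polygon. The *region* of a dense triple is the ambient ball of radius $2^{i+4}$ about $y$. Its *spots* are the disjoint open balls of radius $2^{l-1}$ about the points counted in $\Lambda$.

Assign to each triple the part of $\mathcal T$ that lies in its spots and in no region of lower level. Each point of $\mathcal T$ is assigned $O(1)$ times. Among the regions of levels below $i$, consider only those not contained in a larger such region.

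The polygon joins the center of each spot to its boundary. So the length assigned to the triple is at least $\Lambda(y,i,l)/2$, minus the diameters of these lower regions, counted once for each spot they meet. A lower region meets $O(1)$ spots of $O(1)$ triples at a given level. If it meets one, it lies inside that triple's region and is not considered at higher levels. The total subtracted is therefore $O(\sum2^i)=O(\Sigma/\sqrt K)$. Hence $\Sigma/2-O(\Sigma/\sqrt K)=O(B)$. ∎

**Lemma 9.** *We can add undirected edges of expected total lifted length $o(B)$ to the support of $x$ so that the result has a connected spanning subgraph $F$ in which each cell is the home of at most $K$ edges.*

*Proof.* Start with $F$ equal to the support of $x$, and process $i=L,\dots,1$. Put $\delta=2^i$. For each cell $A$ of level $i+1$, perform rounds $l=i-\log_2m,\ i-\log_2m+1,\dots$ while more than $K$ edges have home $A$.

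In round $l$, group these edges by the level-$l$ ancestors and the level-$i$ cells of both ends. Keep one edge $p'q'$ of each group. Replace every other edge $pq$ of the group by $pp'$ and $qq'$. This preserves connectivity. The new edges have length $O(2^l)$ and lie inside level-$i$ cells. There are $O(2^{2\alpha(i-l)})$ groups, so every round performed has $2^l\le\delta/\kappa$.

Charge the first round to the edges present, at $O(\delta/m)$ each. In a later round, if at least half of the edges are longer than $2^l$, charge the round to them. An edge $e$ present when level $i$ begins is independent of $\Pi_i$. Its expected charge over all levels is
$$\sum_iO\big(\min(1,c(e)/2^i)\big)\big(2^i/m+\min(c(e),2^i/\kappa)\big)=O\Big(\frac Lm+\frac{\log\kappa}\kappa\Big)c(e).$$

In any other round, more than half of the edges have length at most $2^l$. They came from distinct groups in the previous round, so each level-$l$ ancestor accounts for $O(1)$ of them. By (1), the number of edges is $O(D)\Lambda(y,i,l)/\delta$ for some center $y$ near $A$. This number exceeds $K$, so the triple is dense. The round costs $O(D/\kappa)\Lambda(y,i,l)$. By (F3) and Lemma 8, these rounds have expected total cost $O(D^3B/\kappa)=o(B)$.

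The expected added length $T$ thus satisfies $T\le o(B+T)$, and so $T=o(B)$. The lift of an added edge depends only on partitions below the level that created it. Lifting therefore increases $T$ by a factor $1+o(1)$. ∎

### 4.5 The Dynamic Program

Call an $i$-cut ride arc *good* if its length is at least $2^i/\kappa$. By (F1), a ride is good with probability $1-o(1)$. Each cell is the home of $O(\kappa^\alpha)\le K$ good ride arcs, and $O(1)$ of them share a bridge.

A *certificate* for a class consists of:

- a set $J$ of point requests and good rides;
- a flow $\phi$ of value $k_a$ from $u$ to $v$ that uses the lists of Lemma 7;
- a set $Z_0$ of oriented edges of the cell network, with at most $K$ bridges per cell.

Let $Z$ be the multiset consisting of $Z_0$ and the oriented bridge of each ride in $J$. We require that $Z$, the leaf $u$ and the leaves of the point requests in $J$ form a connected undirected graph. The *length* of the certificate is the total length of $Z$ plus $\|\phi-Z\|$.

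*Proof of Theorem 3.* We first turn a certificate into walks. The flow $\phi-Z$ has integral divergence, so there is an integral flow with the same divergence and no greater length. Add it to $Z$. The component of $u$ contains $Z$, and it decomposes into $k_a$ walks from $u$ to $v$. Replace each cell by its representative, and serve each ride while crossing its bridge. Since the rides are good, this increases length by a factor $1+o(1)$.

Next we show that short certificates exist. Let $J$ contain the point requests and good rides served by $x$. Add the edges of Lemma 9 to $x$ in both directions, and lift the result to a multiset $X$. As a signed flow, $X=\operatorname{lift}(x)$.

Let $Z_0$ contain the edges in the lifts of $F$ and of the rides of $J$, except the bridges of those rides. Orient each in a direction in which $X$ uses it. Then $Z\subseteq X$, and the connectivity requirement holds. With $\phi$ from Lemma 7, the certificate has length at most that of $X$ plus $\|\phi-\operatorname{lift}(x)\|$. By Markov's inequality, this is at most $(1+O(\theta))B$ for all classes with probability $1-o(1)$. By Lemma 5, the expected loss in gain is $(O(\theta)+o(1))W$.

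It remains to find certificates of maximum gain with disjoint request sets, subject to the caps and these length bounds. The *label* of a cell specifies, for each class, its listed flow, its bridges in $Z_0$, and which of its good ride arcs are used.

A bridge that leaves the subtree of a cell $A$ belongs to one of the $D$ nearest ancestors of $A$. Their labels therefore determine the flow on the tree edge above $A$. They also determine a set of $O(KD)$ nodes through which $Z$ can leave the subtree. We index the table of $A$ by these labels and, for each class, by:

- the partition of those nodes, and of $u$ if present, into components inside the subtree;
- the number of requests served inside the subtree;
- the certificate length accumulated there.

We round the contribution of each edge up to a multiple of $B/N^{C}$, for a constant $C$ large enough that the total error is $o(B)$.

Children and bridges are combined one at a time. We reject a partial solution if a component of $Z$, or a selected point request, can no longer be joined to $u$. For a bridge, enumerate how many requests of each of its $O(1)$ ride arcs go to each class. The best requests with these counts are found by bipartite matching. Point requests are handled in the same way at the leaves. Each request is thus considered in exactly one place.

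There are $O(NL)$ cells, and the number of states and transitions per cell is $2^{O(L)+\tilde O(r^{\alpha-1}+K)}$. This gives the stated running time. If no certificates exist, we return direct walks that serve nothing. A small enough $\theta$ completes the proof. ∎

## 5 Hardness above Dimension Three: Proof of Theorem 2

The parameters of this section are independent of those above. We reduce from the following problem.

**Lemma 10.** *A 3-CNF formula of size $s$ can be transformed in polynomial time into $s\operatorname{polylog}s$ variables with four partitions into blocks of size $2$ or $4$. If the formula is satisfiable, some $\pm1$ assignment makes every block sum to zero. Otherwise every assignment gives a nonzero sum to a constant fraction of the blocks.*

*Proof.* Dinur's PCP theorem [10] gives a 3-CNF formula of size $s\operatorname{polylog}s$ with perfect completeness and a constant gap. The standard linear-size reductions, including expander replacement [15], preserve these properties and give Not-All-Equal 3SAT with bounded occurrences.

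Create a pair $z,\bar z$ for every occurrence of a variable, and a slack pair for every clause. Partitions 1 and 4 consist of these pairs. Partition 2 consists of the slack pairs and the blocks $\{\bar z_t,z_{t+1}\}$, taken cyclically over the occurrences of each variable. Partition 3 has two blocks per clause: its three literals with a slack variable, and their four complements. Three signs can be completed to sum zero exactly when they are not all equal. ∎

### 5.1 Lags and Rewards

Our metric is the shortest-path metric of a graph whose vertices have heights. An edge is either a *rung*, joining equal heights, or has length equal to its height difference. Every vertex lies on an ascending path from a source of height $0$ to a sink of height $1$.

There are $2F_0$ vehicles at the source. Another $n$ vehicles start at an additional point of height $-3\tau$, at distance $3\tau$ from the source. Here $\tau$ is a small constant. The *lag* of a vehicle is the current time minus its height. It never decreases.

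Every ride will be an ascending edge, and every request can be served with lag $3\tau$ from the second depot. Give each request mass $1/Q$, where $Q$ is chosen later. If it is served with lag $t$, its *reward* is its mass times $(3-t/\tau)^+$. Then
$$\mathit{OPT}=\sum_j(\operatorname{height}(d_j)+3\tau)-\tau Q\cdot(\text{maximum total reward}).\tag{5}$$

Only vehicles from the source earn reward. Cut each of their routes before its lag exceeds $3\tau$, and continue it upward to the sink. The resulting walk has total descent and rung length at most $3\tau$. A vehicle has *color early* while its lag is less than $2\tau$, and *color late* afterwards. Per unit mass, early vehicles earn at most $3$ and late vehicles at most $1$.

A *lane of rate $\varrho$* on an ascending path subdivides it into edges of length $1/(\varrho Q)$ and places one ride on each. In an *early lane* the release times are zero. In a *late lane* they equal the height of the ride's source plus $2\tau$, so only late vehicles can serve it.

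### 5.2 Two Building Blocks

In this subsection, vehicles do not change color inside a block. The *flux* of a color is its number of upward crossings minus its number of downward crossings. Let $\varphi(t)=t^2$ for $|t|\le1$, and $\varphi(t)=2|t|-1$ otherwise.

A *road of base flux $F$* is an ascending path with lanes of rate $1$. At relative position $z\in[0,1]$ of its first half there are $2F$ late lanes and $[2Fz]$ early lanes, where $[\cdot]$ rounds to the nearest integer. At relative position $z$ of its second half there are $[2Fz]$ late lanes.

For an integer $x$,
$$\psi(x):=\int_0^1\min(x,[2Fz])\,dz=\frac F4+\frac x2-\frac F4\,\varphi\Big(\frac xF-1\Big).$$
Suppose the early and late fluxes are $x$ and $x'$. Apart from $O(1)$ reward per unit of descent, the reward per unit length is at most
$$\frac{3\psi(x)+x'+\psi(x')}2=\frac34(x+x')+\frac F2-\frac F8\Big(3\varphi\big(\tfrac xF-1\big)+\varphi\big(\tfrac{x'}F-1\big)\Big).\tag{6}$$
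Ascending vehicles with lags $0$ and $2\tau$ attain this bound when $0\le x,x'\le2F$.

A *switch of base flux $G/2$* has length $12$. We scale its lengths and point masses when another length is needed. Put $\mu=1/100$.

- It contains the grid on $\{0,\dots,G-1\}^2$. Vertex $(p,q)$ has height $5+(p+q)/G$ and holds point requests of total mass $\mu/G$, released at time zero.
- The *early entry path* ascends from a terminal of height $0$ to height $5-1/G$. For each $q$, a single edge, called a *ramp*, joins its point of height $4+q/G$ to $(0,q)$.
- The *early exit path* ascends from height $7$ to a terminal of height $12$. For each $q$, a ramp joins $(G-1,q)$ to its point of height $7+q/G$.
- The *late* entry and exit paths are defined in the same way, with the grid coordinates exchanged.
- Each early path carries $G$ early lanes of rate $(9-5\mu/2)/27$. Each late path carries $G$ late lanes of rate $(9-\mu/2)/9$.

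In *state $+1$*, exactly $G$ early vehicles cross the grid along its rows. In *state $-1$*, exactly $G$ late vehicles cross along its columns. Both states earn $9G+\mu G/2$. Mixing the states wastes reward, because rows and columns intersect.

**Lemma 11.** *Take $k_1\le G$ left-to-right walks and $k_2\le G$ bottom-to-top walks in the grid. If $m(p)$ of them contain vertex $p$, then $\sum_p(m(p)-1)^+=\Omega(k_1k_2)$.*

*Proof.* Call this sum the excess. Every walk of the first kind meets every walk of the second. Call a dyadic square of side $t$ heavy if at least $10t$ walks meet it, so that $t\le G/5$. Each of these walks has at least $t$ vertices in the concentric square of side $3t$. That square therefore has excess at least $t^2$.

Choose disjoint enlarged squares greedily, from largest to smallest. This shows that the maximal heavy squares have total area $O(\text{excess})$. A maximal heavy square is met by fewer than $20t$ walks, so $O(t^2)$ pairs meet in it. At a vertex outside the heavy squares we have $m(p)<10$, so $O((m(p)-1)^+)$ pairs meet there. ∎

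**Lemma 12.** *Let $x$ be the total flux through a switch and $\delta$ the total descent in it. Let its defect $\Delta$ be the $\ell_1$-distance from the fluxes of both colors at its four terminals to those of the nearer state. Its reward is at most*
$$9x+\mu G/2-\Omega(\Delta)+O(\delta).$$

*Proof.* Split the routes into visits between terminals. Discard the visits that descend a ramp or do not lead from an entry to an exit. Their reward and their effect on the fluxes are $O(\delta)$. Each remaining visit uses two ramps. Call it *proper* if both of its paths have the vehicle's color.

Suppose there are $aG$ proper early visits, $a'G$ proper late visits and $wG$ other visits. Apart from descent terms, a visit that is not proper earns at most $5+5/3+6\mu<7$.

Let the proper visits pass through $(a+a'+e)G^2$ grid vertices, counted with multiplicity, and cover $zG^2$ distinct ones. Then $e\ge0$ and $z\le1$. Apart from descent terms, a visit that drifts sideways by $t$ steps passes through $G+t$ grid vertices and travels $9-t/G$ on its two paths. So proper visits earn at most
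$$G\big(a(9-5\mu/2)+a'(9-\mu/2)-0.9e\big)+O(\delta)$$
on the paths, and at most $\mu G(2(a+e)+z)$ in the grid. The total reward is at most
$$9x+\frac{\mu G}2-G\Big(2w+0.8e+\frac\mu2(1-z)+\frac\mu2(a+a'+e-z)\Big)+O(\delta).$$
By Lemma 11, $a+a'+e-z=\Omega(\min(a,1)\min(a',1))$. The large parenthesis is therefore
$$\Omega\big(w+|1-a-a'|+\min(a,1)\min(a',1)\big)=\Omega(\Delta/G).\qquad∎$$

### 5.3 The Recursive Network

Choose integer constants $\rho\ge2$ and $b$, with $b$ divisible by $4$, such that $2\chi<\log_\rho b\le\alpha-1$. Let $M=b^h$ be the least power of $b$ that is at least the number of blocks in Lemma 10. Put
$$r=\rho^h,\qquad\beta=1/(hr),\qquad L=\beta^{-2}.$$
Let $R$ be a large integer constant. Hidden constants in the reward estimates are independent of $R$ and $\tau$.

A *wire* of level $0$ is a road. A wire $I$ of level $i\ge1$ and base flux $F_I=MF$ has $M$ parallel *buses*. Each bus is a series of wires of level $i-1$. We take their common length as the unit, and call the junctions at one height a *layer*. The two terminals of $I$ are joined to all junctions of the first and last layer, respectively, by *fan edges* of length $r$ and base flux $F$.

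*Rungs.* The buses have distinct addresses in $\{1,\dots,b\}^h$, with digits numbered from $0$. Suppose that $j<h$ and that $\rho^j$ is the largest power of $\rho$ dividing $t$. In layer $t$, buses whose addresses differ only in digit $j$ are joined by unit rungs, and they may exchange addresses.

Any permutation of addresses is a product of such exchanges in digits $0,1,\dots,h-1,\dots,1,0$. This is Beneš routing [7], and follows by recursively edge-coloring a $b$-regular bipartite multigraph. It takes $O(r)$ layers.

*Stages.* Associate a different bus with each block of Lemma 10. The layers form $2L$ consecutive stages. A stage has an initial *lead* of $R/\beta$ layers, a middle part of $O(r)$ layers, and a final lead of $R/\beta$ layers.

In the middle part, each variable gets two switches of unit length and base flux $\beta F$, placed between the same two layers. Let its buses be $P_1,\dots,P_4$. The first switch leads early vehicles from $P_1$ to $P_2$ and late vehicles from $P_3$ to $P_4$. The second does the same with the colors exchanged. In even stages, the switches instead lead from $P_2$ to $P_1$ and from $P_4$ to $P_3$.

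To place the switches, divide the variables into $O(1)$ groups within which no bus is shared. Before placing a group, permute the addresses so that the four buses of each of its variables differ only in digit $0$.

*Base flux.* Each bus starts with base flux $F$. A pair of switches transfers $\beta F$ of each color from each entry bus to the corresponding exit bus. The two colors thus have equal base flux on every subwire, always within $4\beta F$ of $F$. The *pieces* of $I$ are its subwires, switches and fan edges. The base fluxes of the pieces crossing any height sum to $F_I$.

The whole graph is a series of $L$ wires of level $L$, each of length $1/L$ and base flux $F_0=(M/\beta)^{L+1}$. Base fluxes of level-$i$ wires are multiples of $(M/\beta)^{i+1}$. All base fluxes divide $\big(M\prod_{|t|\le4}(1/\beta+t)\big)^{L+1}$. Hence some $Q=M^{O(L)}$ makes all subdivisions and request counts integral. We obtain
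$$n=\Theta(QF_0),\qquad\log N=O(L\log M)=O(r^2h^3).\tag{7}$$

**Lemma 13.** *The resulting metric is a $(\Gamma,\alpha)$-metric for a constant $\Gamma$.*

*Proof.* It suffices to cover a ball of radius $t$ by $O((t/s)^\alpha)$ balls of radius $O(s)$. This is clear inside roads and switches, which consist of $O(1)$ paths and planar grids joined by long edges.

Consider the junctions of one wire, with $1\le s\le t$. A *$j$-box* consists of the buses with given digits $j,\dots,h-1$, between two consecutive multiples of $\rho^j$. It has diameter $O(\rho^j)$. To see this, move to a layer with rungs for digit $j-1$, correct that digit, and recurse.

A ball of radius $\rho^j\le r$ spans $O(\rho^j)$ layers, and only $O(1)$ of them can change a digit above $j$. It therefore meets $O((b\rho)^{j-j'})=O(\rho^{\alpha(j-j')})$ of the $j'$-boxes. Above scale $r$, the wire is covered like a path. This proves the bound for $s\ge1$, because each subwire and switch has diameter $O(1)$.

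A wire of length $\Lambda$ units has $O(M\Lambda)$ pieces. This is $o(\Lambda^\alpha)$, since $M\le r^{\alpha-1}$ and $r=o(\Lambda)$. By induction on the level, the whole wire is covered by $O((\Lambda/s)^\alpha)$ balls of radius $s$ for every $s\le\Lambda$, with a constant independent of the level.

Finally, given a ball, choose the lowest level whose wires are at least as long as its radius. Junctions have $O(1)$ incident pieces and rungs, and fan edges are long. So the ball meets $O(1)$ wires of this level, and $O(1)$ other junctions and switches. Apply the two preceding bounds in each wire. For radii above $1/L$, use that the top wires are in series. ∎

### 5.4 Completeness and Soundness

For a wire, switch or fan edge $e$, let $F_e$ be its base flux and $x_e\in\mathbb Z^2$ its early and late fluxes. Put
$$\nu(e)=F_e\operatorname{length}(e)/F_0,\qquad X_e=x_e/F_e-(1,1),\qquad\Phi(X)=\varphi(X_1)+\varphi(X_2).$$
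Call roads, switches and fan edges *atoms*. Their measures $\nu$ sum to $1$. At each level, switches have measure $O(\beta^2/R)$, so in total they have measure $O(1/R)$. The heights occupied by fan edges have total length $o(1)$.

Let $U$ be the sum of $\frac34\cdot2F_0$, the terms $F_e\operatorname{length}(e)/2$ over roads, and the terms $\mu G\operatorname{length}(e)/24$ over switches. Total flux times length, summed over atoms, is $2F_0$. Thus $U$ is the sum of the linear and constant terms in (6) and Lemma 12, if the linear term is also credited to fan edges.

**Lemma 14.** *If the formula is satisfiable, some schedule earns $U-o(F_0)$.*

*Proof.* Start $F_0$ vehicles with lag $0$ and $F_0$ with lag $2\tau$. We define ascending flows from the top level down. If a wire $I$ has $\|X_I\|_\infty>1/2$, *abandon* it and route its vehicles through it arbitrarily. Otherwise divide its flux equally among the buses, and put every switch in the state given by a zero-sum assignment.

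Fix one color. The flux on a subwire $e$ is $F_e+FX_I+\sigma_e$, where $\sigma_e=O(\beta F)$. Since all blocks sum to zero, $\sigma_e=0$ on the leads. These fluxes are integral by the choice of $F_0$, and they lie in $[0,2F_e]$.

The switch states sum to zero, so conservation at each height gives $\sum_e\sigma_e=0$. Also, $F_e/F-1$ is $O(\beta)$, and its average over the subwires is $O(\beta^2)$. Expanding $1/F_e$ to second order, we get
$$\operatorname{avg}_e\frac{(FX_I+\sigma_e)^2}{F_e}\le(1+O(\beta^2))FX_I^2+O\Big(\operatorname{avg}_e\frac{\sigma_e^2}F\Big).$$
Only an $O(\beta r)$ fraction of the subwires lie outside the leads. Hence
$$\sum_e\nu(e)\|X_e\|_2^2\le\nu(I)\big((1+O(\beta^2))\|X_I\|_2^2+O(\beta^3r)\big).$$

After $L=\beta^{-2}$ levels, the sum of $\nu\|X\|_2^2$ over the abandoned wires and the remaining roads is $O(\beta r)=o(1)$. So abandoned wires have measure $o(1)$, and they lose $o(F_0)$ in reward. By (6), the remaining roads lose $o(F_0)$. So do the fan edges, and the remaining switches lose nothing. ∎

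**Lemma 15.** *For large enough $R$, and then small enough $\tau$, the following holds. If the formula is unsatisfiable, every schedule earns at most $U-\Omega(F_0/R)$.*

*Proof.* When a vehicle changes color, regard it as early until it next reaches a terminal of a top wire, and ignore its reward in between. This loses $O(\tau+1/L)F_0$ in total. Each color is now conserved inside every top wire. Define
$$\mathcal E=\tau+\sum_{\text{roads}}\nu(e)\Phi(X_e)+\frac1{F_0}\sum_{\text{switches}}\Delta_e\operatorname{length}(e).$$
By (6) and Lemma 12, the reward is at most $U-F_0(\Omega(\mathcal E)-O(\tau)-o(1))$. It suffices to prove $\mathcal E=\Omega(1/R)$, so assume $\mathcal E\le1/R$.

We have $F_e\Phi(X_e)=O(F_e+\|x_e\|_1)$. For a switch this is $O(F_e+\Delta_e)$. Each vehicle travels $O(\tau)+o(1)$ on fan edges. Therefore
$$\sum_{\text{atoms}}\nu(e)\Phi(X_e)=O(1/R).\tag{8}$$

For a wire $I$ of positive level, let
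$$\operatorname{gap}(I)=\sum_{\text{pieces }e}\nu(e)\Phi(X_e)-\nu(I)\Phi(X_I).$$
By conservation, $X_I$ is the $\nu$-average of the $X_e$. Convexity gives $\operatorname{gap}(I)\ge0$. By telescoping, (8) bounds both the sum of all gaps and the sum of $\nu\Phi$ over the wires of any one level.

Call $I$ *calm* if $\|X_I\|_\infty\le1/8$. For large $R$, the calm wires of each level have measure at least $1/2$. For a calm wire, subtracting the tangent to $\Phi$ at $X_I$ gives
$$\operatorname{gap}(I)\ge\sum_e\nu(e)\min(\|X_e-X_I\|_\infty,1/2)^2.\tag{9}$$

Consider a stage of a calm wire. Assign to each variable the state nearest to its first switch. By Lemma 10, there are $\Omega(M)$ buses whose block has sum at least $2$ in absolute value. For such a bus there are two possibilities.

First, the defects of its switches and the number of traversals of its rungs in this stage may sum to at least $\beta F/2$.

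Otherwise, consider the color that the first switches transfer at this bus. Compare $x_e-(1+X_I)F_e$ on any subwire of the initial lead with its value on any subwire of the final lead. The block sum contributes at least $2\beta F$ to the difference. Defects and rungs contribute at most $\beta F/2$. The change in $X_IF_e$ contributes at most $4\beta F/8$. So the difference is at least $\beta F$, and $\|X_e-X_I\|_\infty=\Omega(\beta)$ throughout one of the two leads.

Let $\operatorname{cost}(I)$ be the sum of $\Delta_e\operatorname{length}(e)$ over the switches among the pieces of $I$, plus the travel on its own rungs, all divided by $F_0$. A stage has $\Theta(R/\beta)$ layers. The two possibilities and (9) therefore give
$$\operatorname{gap}(I)+R\operatorname{cost}(I)=\Omega(\beta^2\nu(I)).$$
The costs sum to $O(\mathcal E)$. Summing over the calm wires of all $L=\beta^{-2}$ levels gives $O(1/R)+O(R\mathcal E)\ge\Omega(1)$. For large $R$, this implies $\mathcal E=\Omega(1/R)$. ∎

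*Proof of Theorem 2.* By (5) and (7), the optimal latency is $O(n)$. By Lemmas 14 and 15, it differs by $\Omega(\tau n/R)$ between the two cases. So for some constant $\epsilon>0$, a $(1+\epsilon)$-approximation decides satisfiability. An expected ratio suffices for bounded error, by Markov's inequality and a smaller $\epsilon$.

Since $2\chi<\log_\rho b$, (7) gives $(\log N)^\chi=M^{1-\Omega(1)}=o(s)$. Building the instance and running the supposed algorithm would take time $2^{o(s)}$. By the sparsification lemma [12], this contradicts ETH, or randomized ETH if the algorithm is randomized. ∎
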